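\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Worst-case analysis of load balancing principles relative to random assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random assignment is the usual baseline for load balancing, and a principle that prefers shorter queues is expected to beat it. We determine how badly this can fail. Our clusters have Poisson arrivals, exponential service and unlimited buffers. At each server, the total service rate is nondecreasing and the per-job rate is nonincreasing in the queue length. Suppose random assignment is stable, with mean queue length $R$. For any number of servers and any queue-length-based principle that never favors a longer queue over a shorter one, the mean queue length is at most $2R$ if the servers are identical, and at most $R^2/16+O((R+1)^{3/2})$ in general. The constants $2$ and $1/16$ are sharp for Join-Shortest-Queue (JSQ) and for JSQ($d$) with any $d\ge2$. If only a fraction $p\in(0,1/2]$ of the jobs is balanced, the sharp constants are $2$ and $p(1-p)/4$. In contrast, Join-Idle-Queue never exceeds $R+1$. We also give a simple principle whose mean queue length, in the many-server limit and outside a countable set of arrival rates, is at most two plus twice the better of random assignment and JSQ.
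\end{abstract}

\section{Introduction}

The dispatcher of a server cluster often knows the queue lengths but little about the servers themselves. It may ignore the queue lengths and assign jobs at random, or it may steer jobs towards shorter queues. The second option costs communication, and is chosen in the belief that it shortens the time jobs spend in the system.

Horv\'ath and M\'esz\'aros \cite{HM} compare five such principles in clusters where each server has a \emph{service rate curve}: its speed depends on its queue length. They assume a \emph{monotonicity condition}, namely that the total rate is nondecreasing and the per-job rate is nonincreasing. Their heterogeneous example is a shopping center with staffed checkouts and banks of self-service machines. They also consider \emph{partial control}, where a job is balanced with probability $p$ and assigned at random otherwise. In their tables, random assignment always has the largest overall mean system time.

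We ask whether it has to. Can preferring shorter queues be worse than not looking at the queues at all, and by how much?

It can, and the worst case is a shopping center. Here is the intuition, with arrival rate $1$ per queue. A staffed checkout of rate $1+\delta$ holds $1/\delta$ customers on average under random assignment. Let a small fraction $2\delta$ of the queues be large banks of slow machines, each bank holding $M$ customers on average. These queues look long, although nobody in them is waiting. JSQ diverts half of their load, which uses up the spare capacity of the staffed checkouts, and all queues settle near $M/2$. For $M=1/(2\delta^2)$, the mean queue length rises from $R\approx 2/\delta$ to about $R^2/16$. Our main result is that, to leading order, nothing worse can happen.

We assume throughout Poisson arrivals, exponential service, the monotonicity condition, and stability of random assignment. Unlike in \cite{HM}, buffers are unlimited, so no principle can gain by losing jobs. Let $R$ be the stationary mean queue length under random assignment and $L$ the one under the principle considered. Call a principle \emph{balancing} if a longer queue is never more likely to be chosen than a shorter one. Our contributions are these.
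\begin{enumerate}
\item Every balancing principle has $L\le R^2/16+C(R+1)^{3/2}$, where $C$ is an absolute constant. The number of servers and of server types is arbitrary. Under partial control with $p\le 1/2$, the constant $1/16$ improves to $p(1-p)/4$ (Theorem~\ref{t:het}).
\item In a homogeneous cluster, every balancing principle has $L\le 2R$ (Theorem~\ref{t:hom}).
\item These leading constants are sharp for JSQ and for each JSQ($d$), $d\ge2$, at each fixed $p>0$ (Theorem~\ref{t:sharp}). Hence any positive fraction of balanced jobs can increase the mean system time by an arbitrarily large factor.
\item Join-Idle-Queue has $L\le R+1$, and $L\le R$ in homogeneous clusters (Proposition~\ref{p:jiq}).
\item A principle that uses JSQ only when some queue is below half of the average has $L\le 2\min(R,L^{\mathrm{JSQ}})+2$ in the many-server limit. Here the type proportions are fixed, and the arrival rate is not a value of the average service rate curve (Theorem~\ref{t:jbh}).
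\end{enumerate}
All proofs work with the finite system and do not assume mean-field convergence.

Sections~\ref{ss:lit} and~\ref{ss:bd} review earlier work and two facts about single queues. Section~\ref{s:cluster} defines the model and proves the general upper bounds. Section~\ref{s:principles} treats the individual principles, Section~\ref{s:num} gives numerical examples, and Section~\ref{s:concl} lists open questions. The Appendix shows that a common weakening of the balancing condition permits no bound at all.

\subsection{Load balancing in the literature}
\label{ss:lit}

JSQ is optimal for identical exponential servers \cite{Winston}, and also for identical servers with a nondecreasing, bounded and concave service rate curve \cite{Johri}. Cheaper alternatives include JSQ($d$) \cite{VDK,Mitz}, Join-Idle-Queue (JIQ) \cite{Lu} and Join-Below-Threshold (JBT), which is analyzed for service rate curves in \cite{HSV}.

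JSQ is known to be suboptimal in other settings. Whitt \cite{Whitt} gave counterexamples with non-exponential service. With unequal speeds, JSQ(2) can have a smaller stability region than static routing that knows the speeds \cite{MM}. The work closest to ours, besides \cite{HM}, is by Zhang et al.\ \cite{Zhang}. For heterogeneous concave curves, they show by simulation that JSQ can be far from optimal, and prove that routing by marginal service rates is optimal in a fluid limit. Related in spirit are the price of anarchy for parallel queues \cite{HR} and Braess's paradox under state-dependent routing \cite{CSZ}.

The benchmarks in \cite{MM,Zhang,HR} know the service rates. Ours, uniform random assignment, has less information than the principle it is compared with. We know of no earlier sharp worst-case bound against this benchmark for service rate curves.

Setting the stationary drift of a test function to zero is a standard method \cite{ES}. The new ingredient is the pairwise test function in Proposition~\ref{p:key}.

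\subsection{Birth-death queues}
\label{ss:bd}

We choose the time unit so that the arrival rate per server is $\lambda=1$. A single queue with arrival rate $1$, nondecreasing service rates $\mu(i)$ and $\sup_i\mu(i)>1$ has a stationary length $X$ whose law $\nu$ satisfies
\[
\nu_{i-1}=\mu(i)\nu_i\qquad(i\ge1).
\]
If $\mu(i)\le1$, then $\nu_0\le\dots\le\nu_i$. Therefore
\begin{equation}\label{eq:mode}
\mu(i)\le 1\quad\Longrightarrow\quad \E X\ge\E[X\mid X\le i]\ge i/2 .
\end{equation}
We also use the \emph{likelihood ratio comparison}. If the ratio of two probability mass functions is nondecreasing on the union of their supports (the value $\infty$ being allowed), then the numerator is stochastically larger.

\section{Server clusters}
\label{s:cluster}

There are $N$ servers, and the state is the vector $q=(q_1,\dots,q_N)$ of queue lengths, including jobs in service. Server $a$ completes jobs at rate $\mu_a(q_a)$, where $\mu_a(0)=0$. The monotonicity condition is
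\begin{equation}\label{eq:mon}
0<\mu_a(1)\le\mu_a(2)\le\dots,\qquad \mu_a(1)\ge\frac{\mu_a(2)}2\ge\frac{\mu_a(3)}3\ge\dots,
\end{equation}
and stability of random assignment means that
\begin{equation}\label{eq:stable}
\sup_i\mu_a(i)>1\qquad\text{for every }a .
\end{equation}
Every \emph{cluster} below satisfies \eqref{eq:mon} and \eqref{eq:stable}. It is \emph{homogeneous} if all curves coincide.

We write $\av{x}=\frac1N\sum_a x_a$ and $\bar q=\av{q}$, and abbreviate $\mu_a(q_a)$ to $\mu_a$. For example, $\av{\mu q}=\frac1N\sum_a\mu_a(q_a)q_a$.

Jobs arrive in a Poisson process of rate $N$. A principle sends a job to server $a$ with probability $r_a(q)/N$, so $r_a$ is the arrival rate at $a$ and $\av{r}=1$. The principle is \emph{balancing} if
\begin{equation}\label{eq:bal}
q_a<q_b\quad\Longrightarrow\quad r_a(q)\ge r_b(q).
\end{equation}
No symmetry or continuity is required, and ties may be broken in any way. The principle has \emph{control level} $p\in(0,1]$ if $r_a(q)\ge1-p$ for all $a$ and $q$. Every principle has control level $1$. Partial control of a balancing principle $r'$ gives $r=1-p+pr'$, which is balancing and has control level $p$.

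\subsection{Mean system time}

Fix a balancing principle and let $\G$ be the generator of $q$. For nondecreasing $g$, every term of $\sum_{a,b}(r_a-r_b)(g(q_a)-g(q_b))$ is nonpositive, so
\begin{equation}\label{eq:cheb}
\av{r\,g(q)}\le\av{g(q)} .
\end{equation}
Take $1<\zeta<\min_a\sup_i\mu_a(i)$. By \eqref{eq:cheb},
\[
\G\av{\zeta^q}\le(\zeta-1)\av{\zeta^q(1-\mu/\zeta)}\le c_1-c_2\av{\zeta^q},
\]
where $c_1,c_2>0$ depend only on $\zeta$ and the set of curves. The empty state can be reached from every state. By the Foster--Lyapunov criterion there is a unique stationary distribution, and it satisfies
\begin{equation}\label{eq:mom}
\E\av{\zeta^q}\le c_1/c_2 .
\end{equation}
From now on $q$ is stationary. Put $L=\E\bar q$. Let $R_a$ be the mean length of queue $a$ under random assignment, and $R=\frac1N\sum_aR_a$. By Little's law, $L$ and $R$ are also the mean system times in our time unit, both for first-in-first-out service and for limited processor sharing.

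The rates grow at most linearly, so \eqref{eq:mom} gives $\E\G f=0$ for every $f$ of polynomial growth. We record two consequences for functions of polynomial growth. First, $f=\sum_{i=1}^{q_a}g(i)$ gives the balance equation
\begin{equation}\label{eq:cross}
\E[\mu_a\,g(q_a)]=\E[r_a\,g(q_a+1)],
\end{equation}
and in particular $\E\av{\mu}=1$. Second, let $\Gamma f$ be the sum over all transitions of the rate times the squared increment of $f$. Since $\G(f^+)^2\le2f^+\G f+\Gamma f$,
\begin{equation}\label{eq:sq}
\E[f^+\cdot(-\G f)]\le\tfrac12\E\Gamma f .
\end{equation}
If every transition changes $f$ by at most $1/N$, the right side is at most $1/N$.

The following quantity will be central:
\[
W=\E\av{(1-\mu)^+q}.
\]
It is large when long queues are served more slowly than random assignment would feed them, that is, when load is being diverted from them.

\subsection{Heterogeneous clusters}

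Let $\kappa(x)=x(1-x)$ for $0\le x\le1/2$ and $\kappa(x)=1/4$ for $x\ge1/2$. This function is concave, nondecreasing and $1$-Lipschitz. The letter $C$ denotes absolute constants.

\begin{theorem}[Square law]\label{t:het}
For every cluster and every balancing principle with control level $p$,
\[
L\le\frac{\kappa(p)}4R^2+C(R+1)^{3/2}.
\]
\end{theorem}

The proof has two steps. We first bound $L$ by roughly $\av{\rho}W$, where $1/\rho_a$ is a lower bound on the spare capacity of server $a$ at large queue lengths. We then show that $R_a$ is roughly at least $\rho_a+M_a$, where $W$ is roughly at most $\kappa(p)\av{M}$.

\begin{proposition}\label{p:key}
Suppose that $\rho_a>0$ and integers $n_a\ge0$ satisfy $\mu_a(i)\ge1+1/\rho_a$ for all $i>n_a$. Then, for every balancing principle and $0<\eta<1$,
\[
(1-\eta)L\le\av{\rho}\Big(W+1+\frac1\eta\Big)+\frac2N\sum_an_a+\eta .
\]
\end{proposition}

\begin{proof}
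Fix an integer level $n\ge0$. Call server $a$ \emph{ready} if $n_a\le n$, and let $u_n$ be the fraction of servers that are not ready. Put $c_a=\rho_a$ if $a$ is ready and $c_a=0$ otherwise. Define
\begin{gather*}
z_a=(q_a-n)^+,\qquad J_a=\ind{q_a\ge n},\\
I_a=\ind{q_a>n},\qquad I'_a=\ind{q_a\ge n+\rho_a/\eta}\le I_a .
\end{gather*}
Let $\phi_a(0)=0$ and $\phi_a'(x)=\min(1,\eta x^+/\rho_a)$. Our test function is
\[
V=\frac1{N^2}\sum_{a,b}\big[c_az_b+(c_a-c_b)^+\phi_a(z_a-z_b)\big].
\]
For $c_a>c_b$ put $t_{ab}=t_{ba}=\phi'_a(z_a-z_b)$, and for $c_a=c_b$ put $t_{ab}=0$. Then $\partial V/\partial z_a=w_a/N$, where
\[
w_a=\frac1N\sum_bw_{ab},\qquad w_{ab}=t_{ab}c_a+(1-t_{ab})c_b\ge0 .
\]
In words, the two servers of a pair exchange their weights, unless the one with the larger weight has the longer queue.

Each $b$ contributes at most $\eta/N^2$ to the second derivative of $V$ in $z_a$. The coordinate $z_a$ rises at rate $r_aJ_a$ and falls at rate $\mu_aI_a$. By Taylor's formula,
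\begin{equation}\label{eq:GV}
\G V\le\av{w(r-1)J}+\av{w(J-I)}-\av{w(\mu-1)I}+\frac\eta2\av{rJ+\mu I}.
\end{equation}
We bound the four terms in turn.

\emph{First term.} If $c_a>c_b$ and $t_{ab}>0$, then $q_a>q_b$ and so $r_a\le r_b$. Since $\av{r-1}=0$,
\[
\av{w(r-1)}=\frac1{N^2}\sum_{a,b:\,c_a>c_b}(c_a-c_b)\,t_{ab}\,(r_a-r_b)\le0 .
\]
If $r_a\le1$ whenever $J_a=1$, the first term is nonpositive. Otherwise \eqref{eq:bal} gives $r_b>1$ whenever $J_b=0$, so the first term is at most $\av{w(r-1)}$ and is again nonpositive.

\emph{Second term.} If $q_a=n$, then $w_{ab}\le c_b$ for all $b$, because either $c_a\le c_b$ or $t_{ab}=0$. So this term is at most $\av{\rho}\av{\ind{q=n}}$.

\emph{Third term.} A server that is not ready has $c_a=0$ and hence $w_a\le\av{\rho}$. These servers contribute at most $\av{\rho}\av{(1-\mu)^+I}$. A ready server has $(\mu_a-1)I_a\ge I_a/\rho_a$. We claim that, for ready $a$ and $b$,
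\begin{equation}\label{eq:pair}
I_a\frac{w_{ab}}{\rho_a}+I_b\frac{w_{ba}}{\rho_b}\ge I'_a+I'_b .
\end{equation}
This is clear if $\rho_a=\rho_b$. Let $\rho_a>\rho_b$ and $t=t_{ab}$.
\begin{itemize}
\item If $I'_a=0$, the claim follows from $w_{ba}\ge\rho_b$.
\item If $I'_a=1$ and $I_b=0$, then $t=1$ and both sides equal $1$.
\item If $I'_a=I_b=1$, the left side is $2t+(1-t)(\rho_b/\rho_a+\rho_a/\rho_b)\ge2$.
\end{itemize}
Discard the nonnegative $w_{ab}$ with $b$ not ready and sum \eqref{eq:pair}. The ready servers then contribute at most
\[
-\frac1{N^2}\sum_{a,b\text{ ready}}I'_a\le-\av{I'}+2u_n .
\]

\emph{Fourth term.} By \eqref{eq:cross} and \eqref{eq:cheb}, $\E\av{\mu I}=\E\av{rJ}\le\E\av{J}$.

Taking expectations in \eqref{eq:GV} now gives
\[
\E\av{I'}\le\av{\rho}\,\E\av{\ind{q=n}+(1-\mu)^+I}+2u_n+\eta\,\E\av{J}.
\]
Sum this over $n\ge0$, using
\[
\sum_nI'_a\ge q_a-\frac{\rho_a}\eta,\quad \sum_nI_a=q_a,\quad \sum_nJ_a=q_a+1,\quad \sum_nu_n=\frac1N\sum_an_a .\qedhere
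\]
\end{proof}

If each server has a constant rate, we may take $\rho_a=R_a$, $n_a=0$ and $\eta=1/2$. Then $W=0$ and $L\le6R+1$. Unequal constant speeds therefore cannot produce quadratic growth.

\begin{lemma}\label{l:split}
Let $0<\eta\le1/4$, and let the principle be balancing with control level $p$. For each server there are $\rho_a,M_a>0$ and an integer $n_a\ge0$ such that
\begin{enumerate}
\item[(i)] $\rho_a+M_a\le R_a+C(\eta R_a+1/\eta)$;
\item[(ii)] $\mu_a(i)\ge1+1/\rho_a$ for $i>n_a$, and $n_a\le C(R_a+1)/\eta$;
\item[(iii)] $\E[(1-\mu_a)^+q_a]\le\kappa(p)M_a+C(\eta R_a+1/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu(i)=\mu_a(i)$, and let $X$ and $\nu$ be as in Section~\ref{ss:bd}, so that $\E X=R_a$. Let $t$ be the largest integer with $\mu(t)\le1-\eta$. Let $Y$ have the law of $X-t$ given $X\ge t$, and set
\[
M_a=\frac{t+1}{1-\eta},\qquad\rho_a=\frac{\E Y+1}{1-\eta}.
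\]
By \eqref{eq:mode}, $t\le2R_a$. Since $\mu(t+k)\ge\mu(k)$, the likelihood ratio comparison gives $\E Y\le R_a$.

(i) Let $G$ be independent of $Y$, with $\P(G=k)=\eta(1-\eta)^k$ for $k\ge0$. The law $\pi$ of $t+Y-G$ is
\[
\pi_i\propto\sum_{k\ge\max(i,t)}(1-\eta)^{k-i}\nu_k .
\]
We have $\pi_{i-1}\ge\mu(i)\pi_i$ for all $i\ge1$. For $i\le t$ this holds because $\pi_{i-1}=(1-\eta)\pi_i$. For $i>t$ it holds because $\nu_{k-1}\ge\mu(i)\nu_k$ when $k\ge i$. Thus $\nu_i/\pi_i$ is nondecreasing on $\mathbb Z$, and $R_a\ge t+\E Y-1/\eta$. Hence
\[
\rho_a+M_a\le\frac{R_a+2+1/\eta}{1-\eta},
\]
which gives (i).

(ii) Put $k=\lceil(2\rho_a+1)/\eta\rceil$ and $n_a=t+k$, which is at most $C(R_a+1)/\eta$. Let $G'$ be geometric on $\{0,1,\dots\}$ with mean $\rho_a$, so that $\E G'^2=\rho_a(2\rho_a+1)$. If $\mu(n_a)<1+1/\rho_a$, the likelihood ratio comparison gives
\[
\E Y\ge\E[G'\mid G'\le k]\ge\rho_a-\frac{\E G'^2}k\ge(1-\eta)\rho_a=\E Y+1,
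\]
a contradiction. As $\mu$ is nondecreasing, (ii) follows.

(iii) Let $\delta(i)=(1-\mu(i))^+$. By the second half of \eqref{eq:mon}, $\mu(i)\ge i/M_a$ for $i\le t+1$. So for $i\le t$ we have
\[
i\delta(i)\le M_a(1-\delta(i))\delta(i)\le M_a\kappa(\delta(i)).
\]
For $i>t$ we have $\delta(i)<\eta$, and $\delta(i)>0$ forces $i\le2R_a$ by \eqref{eq:mode}. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E[q_a\delta(q_a)]\le M_a\,\kappa(\E\delta(q_a))+2\eta R_a .
\end{equation}
To bound $\E\delta(q_a)$, put $\alpha=1/(\eta(t+1))$ and $g(i)=\min\{1,\alpha(t+1-i)^+\}$. Where $g>0$ we have $\delta=1-\mu$. Where $g<1$ we have $i>(1-\eta)(t+1)$, so $\mu(i)\ge(1-\eta)^2$. Thus $\delta\le(1-\mu)g+2\eta$ everywhere. By \eqref{eq:cross} and $r_a\ge1-p$,
\[
\E[\mu_ag(q_a)]\ge(1-p)\E g(q_a+1)\ge(1-p)\E g(q_a)-\alpha .
\]
It follows that $\E\delta(q_a)\le p+\alpha+2\eta$, so $\kappa(\E\delta(q_a))\le\kappa(p)+\alpha+2\eta$. Insert this in \eqref{eq:jensen}, and use $M_a\alpha\le2/\eta$ and $M_a\le3(R_a+1)$.
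\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:het}]
Put $S=\sqrt{R+1}$ and $\eta=1/(4S)$. Averaging Lemma~\ref{l:split} over the servers gives
\[
\av{\rho}+\av{M}\le R+CS,\qquad \frac1N\sum_an_a\le CS^3,\qquad W\le\kappa(p)\av{M}+CS .
\]
By Proposition~\ref{p:key} and the inequality $xy\le(x+y)^2/4$,
\[
(1-\eta)L\le\kappa(p)\av{\rho}\av{M}+CS^3\le\frac{\kappa(p)}4R^2+CS^3 .
\]
Divide by $1-\eta$ and note that $\eta R^2\le S^3$.
\end{proof}

\subsection{Homogeneous clusters}

Condition \eqref{eq:mon} is weaker than concavity, so the optimality result of \cite{Johri} does not cover all homogeneous clusters.

\begin{theorem}[Factor two]\label{t:hom}
In a homogeneous cluster, every balancing principle has $L\le2R$.
\end{theorem}

\begin{proof}
Let $s_n=\E\av{\ind{q\ge n}}$. By \eqref{eq:cross} and \eqref{eq:cheb}, for $n\ge1$,
\[
\mu(n)s_n\le\E\av{\mu\ind{q\ge n}}=\E\av{r\ind{q\ge n-1}}\le s_{n-1}.
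\]
Let $c$ be the largest integer with $\mu(c)\le1$; it is a mode of $\nu$. Put
\[
\omega_k=\frac{\nu_{c+k}}{\nu_c}\le1,\qquad B=\sum_{k\ge1}\omega_k,\qquad A=\sum_{i\le c}\frac{\nu_i}{\nu_c}\le c+1 .
\]
By induction $s_{c+k}\le\omega_k$, so $L=\sum_{n\ge1}s_n\le c+B$. Also,
\[
B^2=\sum_{k\ge1}\omega_k\Big(\omega_k+2\sum_{1\le l<k}\omega_l\Big)\le\sum_{k\ge1}(2k-1)\omega_k .
\]
Since $A+B=1/\nu_c$, this and \eqref{eq:mode} give
\[
2R(A+B)\ge Ac+2Bc+B(B+1)=c(A+B)+B(c+1+B).
\]
The right side is at least $(c+B)(A+B)$. Hence $2R\ge c+B\ge L$.
\end{proof}

\section{Load balancing principles}
\label{s:principles}

\subsection{Join-Idle-Queue and Join-Below-Threshold}

JBT has integer thresholds $\ell_a\ge1$. It chooses uniformly among the servers with $q_a<\ell_a$, or among all servers if there is no such server. JIQ is the case $\ell_a\equiv1$. These principles do little harm, because a server at or above its threshold never receives more than its random share.

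\begin{proposition}\label{p:jiq}
In every cluster, JBT has $L\le R+\av{\ell}$, so JIQ has $L\le R+1$. In a homogeneous cluster, JIQ has $L\le R$.
\end{proposition}

\begin{proof}
We have $r_a\le1$ whenever $q_a\ge\ell_a$. JBT need not be balancing, but the test function $\av{\zeta^{(q-\ell)^+}}$ gives a stationary distribution with exponential moments as before, so \eqref{eq:cross} holds.

Let $x_i=\P(q_a=i)$. For $k\ge1$, \eqref{eq:cross} gives
\[
\mu_a(k)x_{\ell_a+k}\le\mu_a(\ell_a+k)x_{\ell_a+k}\le x_{\ell_a+k-1}.
\]
By the likelihood ratio comparison, $\E[q_a-\ell_a\mid q_a\ge\ell_a]\le R_a$. This proves the first claim.

For homogeneous JIQ, let $x_i=\E\av{\ind{q=i}}$. Then $\mu(i+1)x_{i+1}\le x_i$ for $i\ge1$, so $x_i/\nu_i$ is nonincreasing on $i\ge1$. Both $\mu(i)x_i$ and $\mu(i)\nu_i$ are probability mass functions on $i\ge1$, and the first is stochastically smaller. Integrating the nondecreasing function $i/\mu(i)$ against them gives $L\le R$.
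\end{proof}

\subsection{Join-Shortest-Queue and Join-Shortest-Queue($d$)}

JSQ($d$) samples $d\le N$ distinct servers uniformly and chooses the shortest queue among them, breaking ties uniformly. JSQ is the case $d=N$. Both are balancing. Indeed, let $q_a<q_b$. A sample in which $b$ can win does not contain $a$, and replacing $b$ by $a$ gives a sample in which $a$ surely wins.

\begin{theorem}[Sharpness]\label{t:sharp}
Fix $p\in(0,1]$, and fix either JSQ or JSQ($d$) with some $d\ge2$. Apply this principle to each job with probability $p$, and random assignment otherwise.
\begin{enumerate}
\item[(a)] As $x\to\infty$, the supremum of $L$ over clusters with $R\le x$ is $(\kappa(p)/4+o(1))x^2$. The same holds over clusters with two server types, one $M/M/1$ and one $M/M/c$.
\item[(b)] The supremum of $L/R$ over homogeneous clusters is $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{t:het} and~\ref{t:hom}. For the lower bounds we need three estimates, valid for $N\ge2$. Write $r=1-p+pr'$ and $\sigma=\av{(q-\bar q)^+}$.

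The queue chosen by $r'$ is no longer than the shorter of two distinct uniformly sampled queues. The mean absolute difference of those two is at least $\av{|q-\bar q|}=2\sigma$. Hence $\av{r'q}\le\bar q-\sigma$. Equation \eqref{eq:cross} with $g(i)=i$ gives $\E\av{\mu q}\le L-p\E\sigma+1$, so
\begin{equation}\label{eq:spread}
p\,\E\sigma\le1+W .
\end{equation}
Under JSQ($d$), server $a$ can be chosen only if it is sampled and the other sampled queues are at least as long. So $r'_a$ is at most $d$ times the fraction of queues of length at least $q_a$, and
\begin{equation}\label{eq:top}
r'_a\,(q_a-\bar q)^+\le d\sigma .
\end{equation}
For JSQ the left side vanishes, and we use \eqref{eq:top} with $d=0$. Finally, for any real $n$ and $D=(n-\bar q)^+$, \eqref{eq:sq} gives
\begin{equation}\label{eq:D}
\E[D(1-\av{\mu})]\le1/N .
\end{equation}

(a) Fix $0<v<\min(p,1/2)$ and $1-p<\theta<1-v$. Implied constants below may depend on $p,v,\theta,d$. Let $m$ be a large integer, $M=\lceil m^2/v\rceil$, and $N$ any multiple of $m$. A fraction $1/m$ of the servers are banks, with $\mu(i)=\min(i/M,2)$. The others have the constant rate $1+v/(m-1)$.

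Under random assignment, a bank has on average $M$ jobs in service and at most one job waiting. Each other server has mean queue length $(m-1)/v$. Thus
\[
R=\frac{2m}v+O(1).
\]
Also $W\le M/(4m)=O(m)$, and $\av{\mu}\le1+2/m$ in every state.

We first show that the banks cannot stay far above both $n=\theta M$ and $\bar q$. For a bank $a$, let $f_a=q_a-\max(n,\bar q)$. By convexity,
\[
\G\max(n,\bar q)\ge\ind{\bar q>n}(1-\av{\mu})\ge-2/m ,
\]
so $-\G f_a\ge\mu_a-r_a-2/m$. Where $f_a>0$ we have $\mu_a\ge\theta$, and $f_ar_a\le(1-p)f_a+pd\sigma$ by \eqref{eq:top}. Moreover,
\[
\E\Gamma f_a\le\E[r_a+\mu_a]+2/N=2\E\mu_a+2/N\le5 .
\]
So \eqref{eq:sq} and \eqref{eq:spread} give
\[
\Big(\theta-1+p-\frac2m\Big)\E f_a^+\le d(1+W)+\frac52 .
\]
Hence the average $F$ of $f_a^+$ over the banks has $\E F=O(m)$.

Where $D>0$, every bank has $q_a\le n+f_a^+$, and therefore
\[
1-\av{\mu}\ge\frac1m\Big(1-v-\theta-\frac FM\Big).
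\]
Since $D\le M$, \eqref{eq:D} gives $(1-v-\theta)\E D\le m/N+\E F=O(m)$. Consequently
\[
L\ge n-\E D=\theta M-O(m)=\Big(\frac{\theta v}4-o(1)\Big)R^2 .
\]
The values of $R$ for consecutive $m$ have ratio tending to $1$, so this covers all large $x$. Now let $\theta\uparrow1-v$ and $v\uparrow\min(p,1/2)$.

(b) Let $m$ be a large integer, $\epsilon=m^{-5/4}$, $\beta=m^{-1/2}$ and $N\ge\sqrt m$. Give every server the curve
\[
\mu(i)=\min\{(1-\epsilon)\max(1,i/m),\ 1+\beta\}\qquad(i\ge1),
\]
which satisfies \eqref{eq:mon} and \eqref{eq:stable}. For large $m$ we have $\mu(i)\ge1$ when $i>m$, and $\mu(i)=1+\beta$ when $i\ge m+2\sqrt m$. So $\nu_i/\nu_0=1+o(1)$ uniformly in $i\le m$, while
\[
\sum_{i>m}\frac{\nu_i}{\nu_0}=O(m^{1/2}),\qquad\sum_{i>m}\frac{i\nu_i}{\nu_0}=O(m^{3/2}).
\]
Hence $R=(1/2+o(1))m$. Also $W\le\epsilon m\le1$, so $\E\sigma\le2/p$ by \eqref{eq:spread}.

Take $n=m$ and $s=\av{\ind{q>m}}$. Then $1-\av{\mu}\ge\epsilon-2\beta s$ and $Ds\le\sigma$. By \eqref{eq:D}, $\epsilon\,\E D\le1/N+4\beta/p$. Thus $L\ge m-(1+4/p)m^{3/4}$, and $L/R\to2$.
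\end{proof}

For JSQ with full control there is a simple explicit bound. Let $\bar\mu(i)=\frac1N\sum_a\mu_a(i)$ be the average service rate curve. The following is a finite-$N$ lower bound matching the level identified heuristically in \cite{HM}.

\begin{proposition}\label{p:jsq}
Under JSQ, for every integer $n\ge0$ with $\bar\mu(n)<1$,
\[
L\ge n-\frac1{N(1-\bar\mu(n))}.
\]
\end{proposition}

\begin{proof}
Let $h=\av{(n-q)^+}$. Where $h>0$, every arrival decreases $h$, so $-\G h\ge1-\bar\mu(n)$. Apply \eqref{eq:sq} and use $\bar q\ge n-h$.
\end{proof}

\subsection{Join-Below-Half}

A dispatcher that does not know the curves may wish to hedge between JSQ and random assignment. We define \emph{Join-Below-Half} (JBH) as follows: use JSQ if $\min_aq_a<\bar q/2$, and random assignment otherwise. This principle is balancing. Thresholds that follow the current load have been used before \cite{Zhou,Gold}, with the aim of matching JSQ. Here the threshold is kept well below the average, so that it cannot sustain the long queues it creates.

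\begin{theorem}\label{t:jbh}
Fix a cluster and let $N\to\infty$ by replicating all its servers equally often. Let $j=\min\{i:\bar\mu(i)>1\}$. Then
\[
\limsup_{N\to\infty}L^{\mathrm{JBH}}\le2\min(R+1,\,j).
\]
If moreover $\bar\mu(i)\ne1$ for all $i$, then
\[
\limsup_{N\to\infty}L^{\mathrm{JBH}}\le2\min\Big(R,\ \liminf_{N\to\infty}L^{\mathrm{JSQ}}\Big)+2 .
\]
\end{theorem}

\begin{proof}
The second claim follows from the first and Proposition~\ref{p:jsq} with $n=j-1$. For the first, note that $R$, $j$ and the bound \eqref{eq:mom} do not depend on $N$.

\emph{Step 1: the bound $2j$.} Choose $\epsilon,c>0$ with $\bar\mu(j)-\epsilon\max_a\mu_a(j)\ge1+c$ and $c\le\min_a\mu_a(1)$. Let $\chi(0)=0$ and $\chi'(x)=(1-x/\epsilon)^+$, and put
\[
\tau=\av{(q-j)^+},\quad h=\av{(j-q)^+},\quad s=\av{\ind{q>j}},\quad U=\tau-\chi(h).
\]
Suppose that $\tau\ge j$. If $h>0$, then $\bar q\ge\min_aq_a+\tau>2\min_aq_a$. An arrival then joins a shortest queue, lowering $h$ by $1/N$ and leaving $\tau$ unchanged. If $h=0$, an arrival raises $\tau$ by $1/N$. In both cases it raises $U$ by $\chi'(h)/N$ to first order. So on $\{\tau\ge j\}$,
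\[
\G U\le\chi'(h)(1-\av{\mu})-(1-\chi'(h))\av{\mu\ind{q>j}}+\frac{1+\av{\mu}}{2\epsilon N}.
\]
If $\chi'(h)>0$, fewer than $\epsilon N$ queues are shorter than $j$, and so $\av{\mu}\ge1+c$. The first two terms therefore sum to at most $-cs$.

Let $Z=(U-j)^+$, which is positive only if $\tau>j$. By \eqref{eq:sq} and \eqref{eq:mom}, $\E[Zs]=O(1/N)$. Since $Z\le\tau\le\sqrt{s\av{q^2}}$, the Cauchy--Schwarz inequality gives
\[
\E Z^{3/2}\le\big(\E[Zs]\;\E\av{q^2}\big)^{1/2}\to0 .
\]
Finally, $\bar q=j+\tau-h\le j+U\le2j+Z$. Hence $\E(\bar q-2j)^+\to0$.

\emph{Step 2: comparison with random assignment.} Call an integer $\ell\ge0$ \emph{good} if $\P(\bar q>2\ell)\to0$. We claim that
\begin{equation}\label{eq:good}
\E(\bar q-\ell-R)^+\to0\qquad\text{for every good }\ell .
\end{equation}
Let $u_a(t,i)$ be the mean length of queue $a$ at time $t$ under random assignment, started from $i$. In the usual monotone coupling, two such queues started from $i$ and $i+1$ always differ by $0$ or $1$, because the curve is nondecreasing. Hence
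\[
0\le u_a(t,i+1)-u_a(t,i)\le1,\qquad u_a(t,i)\le R_a+i,
\]
and $u_a(t,i)\to R_a$ as $t\to\infty$.

Fix $T$ and let
\[
\Phi(t,q)=\frac1N\sum_au_a\big(T-t,(q_a-\ell)^+\big).
\]
Let $\Delta_a\in[0,1]$ be the forward difference of $u_a(T-t,\cdot)$ at $(q_a-\ell)^+$. The backward equation and $\mu_a(q_a)\ge\mu_a((q_a-\ell)^+)$ give
\[
(\partial_t+\G)\Phi\le\av{(r\ind{q\ge\ell}-1)\Delta}\le\ind{\bar q>2\ell}.
\]
The last step uses $\av{r}=1$ and the fact that, when $\bar q\le2\ell$, JBH gives rate at most $1$ to every queue of length at least $\ell$.

Apply Dynkin's formula to the stationary process on $[0,T]$. Each transition changes $\Phi$ by at most $1/N$, so the martingale has second moment at most $2T/N$. Since $\Phi(T,q)\ge\bar q-\ell$,
\[
\E(\bar q-\ell-R)^+\le\frac1N\sum_a\E\big(u_a(T,q_a)-R_a\big)^++T\,\P(\bar q>2\ell)+\sqrt{2T/N}.
\]
There are finitely many curves, and the integrand in the first term is at most $q_a$. By \eqref{eq:mom}, that term tends to $0$ as $T\to\infty$, uniformly in $N$. Letting $N\to\infty$ and then $T\to\infty$ proves \eqref{eq:good}.

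\emph{Step 3: the bound $2R+2$.} By Step 1, $j+1$ is good. Let $\ell$ be the least good integer. If $\ell>R+2$, then $\ell+R<2(\ell-1)$, and \eqref{eq:good} makes $\ell-1$ good, a contradiction. So $\ell\le R+2$, and \eqref{eq:good} gives $\limsup L\le2R+2$.
\end{proof}

\section{Numerical examples}
\label{s:num}

The effect does not need many servers. Let one queue in every $m$ be a bank with $\mu(i)=i/M$, where $M=2(m-1)^2$. Let the others have the constant rate $1+1/(2(m-1))$. Then $R=4(m-1)^2/m$. For JSQ, Proposition~\ref{p:jsq} gives
\[
L\ge\frac M2-k-\frac{mM}{Nk}\qquad\text{for every integer }1\le k<M/2 .
\]
Table~\ref{tab} lists these bounds, rounded down. They are proved lower bounds, and no simulation is involved. With ten queues, JSQ is already more than $1.6$ times slower than random assignment. With fifty, it is more than $11$ times slower.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c||c|c|c|}
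\hline
 & & & \multicolumn{3}{c|}{lower bound on $L$ under JSQ}\\
$m$ & $R$ & $R^2/16$ & $N=m$ & $N=1000$ & $N\to\infty$\\
\hline
10 & 32.4 & 65.6 & 55 & 78 & 80\\
20 & 72.2 & 325.8 & 307 & 353 & 360\\
50 & 192.08 & 2305.9 & 2262 & 2369 & 2400\\
\hline
\end{tabular}
\caption{Mean queue lengths in shopping center clusters}
\label{tab}
\end{table}

\section{Conclusion and outlook}
\label{s:concl}

Under conditions \eqref{eq:mon} and \eqref{eq:stable}, a balancing principle can at most double the mean queue length of a homogeneous cluster. In a heterogeneous cluster it can raise it from $R$ to about $R^2/16$ for large $R$, and no further. JSQ(2) has the same leading-order worst case as JSQ, and so does either principle applied to only half of the jobs. JIQ adds at most one job per server.

Several questions remain open. We do not know whether the error term in Theorem~\ref{t:het} can be reduced to $O(R+1)$, or whether a version of Theorem~\ref{t:jbh} holds uniformly in $N$. Non-exponential service is not covered. Neither are finite buffers, for which system time and job loss would have to be compared jointly.

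\appendix

\section{A weaker balancing condition}

Instead of \eqref{eq:bal}, one might require only that the chosen queue be stochastically no longer than a uniformly sampled one. This is \eqref{eq:cheb}, and it is one of the routing conditions used for identical servers in \cite{You}. The proof of Theorem~\ref{t:hom} needs nothing more. In heterogeneous clusters, however, \eqref{eq:cheb} does not bound $L$ by any nondecreasing function of $R$.

To see this, use Theorem~\ref{t:sharp}(a) to pick a cluster of $N'$ servers whose mean queue lengths are $R'$ under random assignment and $L'\ge R'^2/20$ under JSQ, with $R'$ arbitrarily large. Let $k=\lceil R'\rceil$, and add $(k-1)N'$ servers of constant rate $2$. Send jobs to each added server at rate exactly $1$, and dispatch the remaining jobs by JSQ among the original servers.

Inequality \eqref{eq:cheb} holds within each of the two groups, hence for the whole cluster. The two groups evolve independently, and each added server has mean queue length $1$. Therefore
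\[
R=\frac{R'+k-1}k\le2,\qquad L\ge\frac{L'}k\to\infty\quad\text{as }R'\to\infty .
\]

\end{document}
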